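# The Running Maximum of Vicious Brownian Walkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** $N$ Brownian particles start at the origin and are conditioned not to meet up to a finite time $T$. Their positions are known to pass from the statistics of the Gaussian Unitary Ensemble (GUE) to those of the Gaussian Orthogonal Ensemble (GOE). We ask what this transition does to the highest point $M(t)$ visited up to time $t$. For every $N$ and each fixed $0<t\le T$, we prove that $M(t)$ is distributed as the norm of a real antisymmetric Gaussian matrix of order $N+1$, in which the variance of one row and column is enlarged by the factor $2T/(2T-t)$. For even $N$ the identity extends to a joint law with the alternating sum of the final positions. In particular, $M(T)$ is distributed as the spectral radius of a GOE matrix. When $N\to\infty$ and $N^{1/3}(1-t/T)\to\tau\in[0,\infty]$, the rescaled maximum converges to the complex Baik–Ben Arous–Péché law with parameter $\tau$. This family joins the GUE Tracy–Widom distribution to the square of the GOE one.

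PACS numbers: 05.40.-a, 02.50.Ey, 02.10.Yn

&nbsp;

Fisher's vicious walkers [1] are random walkers on a line whose paths are forbidden to meet. Katori and Tanemura [2] constructed their diffusion scaling limit when the walkers start together and the prohibition ends at a finite time $T$. The positions follow the GUE for $t\ll T$ and the GOE at $t=T$. Nagao, Katori and Tanemura [3] expressed all the multitime correlations of this process as quaternion determinants. They found that, at the edge, the change of symmetry class takes place in the window $1-t/T=O(N^{-1/3})$.

Random matrices also describe some extreme values of nonintersecting paths. The maximal height of nonintersecting bridges [4] is distributed as the largest singular value of a real Gaussian matrix, by a theorem of Nguyen and Remenik [5]; see [6] for later developments. For Dyson's model, which is the case $T=\infty$, Borodin, Ferrari, Prähofer, Sasamoto and Warren [7] identified the running maximum in law with the top particle of a system with a wall. Less is known for finite $T$ and free end points. Izumi and Katori [8] gave a Pfaffian formula for the extremes over the whole interval $[0,T]$, and Rambeau and Schehr [9] found the joint law of the maximum and its time for $N=2$.

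What does the GUE–GOE transition do to the running maximum? This quantity depends on the whole past of the process, and through the conditioning it depends on the remaining time $T-t$. One would expect its law to be more complicated than the quaternion determinants of [3].

In this Letter we show that it is simpler. At every time it is the law of the largest particle of a determinantal ensemble, and the transition only changes the strength of a rank one spike. The proof turns a Pfaffian into a determinant of half the size by means of a wave equation. For large $N$ we obtain the critical laws of Baik, Ben Arous and Péché [10]. These laws are known to govern point-to-line problems in a half space, through identities of Baik and Rains [11] for last passage percolation and of Barraquand and Wang [12] for the log-gamma polymer. Our identity is a counterpart of theirs for finitely many vicious walkers, and it contains that of [7] as the limit $T\to\infty$.

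Let us fix the model. Put $p_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$, $W=\{x\in\mathbb R^N:x_1<\dots<x_N\}$ and $\Delta(x)=\prod_{j<k}(x_k-x_j)$. Independent Brownian motions started at $x\in W$ avoid each other for a time $t$ with probability $\mathcal N(t;x)=\int_W\det[p_t(y_k-x_j)]\,dy$, where $\mathcal N(0;x)=1$. The process of [2] is the continuous Markov process $X$ with $X(0)=0$ that lies in $W$ at positive times and has the transition density
$$
\det[p_{t-s}(y_k-x_j)]\,\frac{\mathcal N(T-t;y)}{\mathcal N(T-s;x)},\qquad 0<s<t\le T. \tag{1}
$$
We study its running maximum and, for even $N$, the sum of its alternate final gaps:
$$
M(t)=\max_{0\le s\le t}X_N(s),\qquad L=\sum_{k=1}^{N/2}\big[X_{2k}(T)-X_{2k-1}(T)\big]. \tag{2}
$$

We compare these with a real antisymmetric matrix $Y(s)=[Y_{jk}(s)]_{j,k=0,\dots,N}$, defined on the doubled interval $0\le s\le 2T$. Its entries above the diagonal are independent. The first row $b=(Y_{01},\dots,Y_{0N})$ consists of standard Brownian motions started at $0$. The entries $Y_{jk}$ with $1\le j<k$ are standard Brownian bridges from $0$ to $0$ of duration $2T$. At time $t$ the two variances are therefore
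$$
t=(1+\xi)\sigma^2\quad\text{and}\quad\sigma^2=\frac{t(2T-t)}{2T},\qquad\text{where}\quad \xi=\frac{t}{2T-t}.
$$
Let $\|\cdot\|$ be the operator norm, so that $\|Y(2T)\|=|b(2T)|$. The main result is as follows.

*For every $N\ge1$ and each fixed $t$ with $0<t\le T<\infty$,*
$$
M(t)\overset{d}{=}\|Y(t)\|. \tag{3}
$$
*If $N$ is even, then moreover*
$$
\big(M(t),\,L\big)\overset{d}{=}\big(\|Y(t)\|,\,\|Y(2T)\|\big). \tag{4}
$$

For the proof, set $m=\lceil N/2\rceil$, $n=\lfloor N/2\rfloor$ and $p=p_t$. Take $\alpha\ge0$ if $N$ is even. If $N$ is odd, take $\alpha=0$ and read $e^{-\alpha L}$ as $1$. Define
$$
\psi_0(x)=\operatorname{sgn}(x)\,e^{-\alpha|x|},\qquad \psi_s=p_s*\psi_0,\qquad \Psi=\psi_{2T-t},
$$
and, for $h>0$,
$$
D(h)=\det\Big[\int_0^hA_i(x)B_j(x)\,dx\Big]_{i,j=0,\dots,m-1}, \tag{5}
$$
where
$$
\begin{aligned}
&A_i=p^{(2i+1)},\quad B_j=\Psi^{(2j)} &&(N\text{ even}),\\
&A_i=p^{(2i)},\quad B_0=1,\quad B_j=\Psi^{(2j-1)}\ (j\ge1) &&(N\text{ odd}).
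\end{aligned}
$$
We shall show that
$$
\mathbb E\big[e^{-\alpha L};\,M(t)<h\big]\ \propto\ D(h)\ \propto\ \mathbb E\big[e^{-\alpha|b(2T)|};\,\|Y(t)\|<h\big]. \tag{6}
$$
Throughout the proof, $\propto$ means equality up to a nonzero factor depending only on $N$, $t$ and $T$. Setting $\alpha=0$ and letting $h\to\infty$ shows that the two expectations in (6) are equal. This gives (3), and the uniqueness of Laplace transforms gives (4).

We first write the left member of (6) as a Pfaffian. For an antisymmetric $N\times N$ matrix $G$ and a vector $v$, let $\operatorname{Pf}[G_{jk};v_j]$ denote $\operatorname{Pf}G$ if $N$ is even, and the Pfaffian of $\left(\begin{smallmatrix}G&v\\-v^{\mathsf T}&0\end{smallmatrix}\right)$ if $N$ is odd. For integrable functions $\phi_j$, a bounded antisymmetric kernel $G$ and a bounded function $v$, de Bruijn's formula [13] reads
$$
\int_W\det[\phi_j(y_k)]\operatorname{Pf}[G(y_j,y_k);v(y_j)]\,dy
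=\operatorname{Pf}\Big[\iint\phi_j(x)G(x,y)\phi_k(y)\,dx\,dy;\ \int\phi_jv\Big]. \tag{7}
$$
We use the distances $x_j=h-X_{N+1-j}$ from the level $h$ as coordinates. This change preserves $W$, $\mathcal N$ and $L$. For $x\in W$,
$$
\operatorname{Pf}[\psi_0(x_k-x_j);1]=\exp\Big(-\alpha\sum_{k=1}^{n}(x_{2k}-x_{2k-1})\Big).
$$
This follows by induction, since in the expansion along the first row the terms after the first cancel in pairs.

Now start independent Brownian motions at distances $0<x_1<\dots<x_N$. Consider the expectation of $e^{-\alpha L}$ on the event that they do not meet during $[0,T]$ and do not reach $h$ during $[0,t]$. On each of the intervals $[0,t]$ and $[t,T]$ the transition density is a Karlin–McGregor determinant [14]. We integrate out $[t,T]$ by (7) with $\phi_j(y)=p_{T-t}(y-x_j)$, which replaces $\psi_0$ by $\psi:=\psi_{2T-2t}$. We then integrate out $[0,t]$ with the absorbing kernel $\phi_j(y)=[p(y-x_j)-p(y+x_j)]1_{y>0}$. The expectation becomes
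$$
\operatorname{Pf}[U(x_j,x_k);V(x_j)], \tag{8}
$$
where
$$
U=(p\otimes p)*g,\qquad g(x,y)=\operatorname{sgn}(x)\operatorname{sgn}(y)\,\psi(|y|-|x|),\qquad V(x)=2\int_0^xp. \tag{9}
$$

Taking divided differences in the rows and columns shows that (8), divided by $\Delta(x)$, extends continuously to coinciding points. Its value at $(h,\dots,h)$ is $P(h)/\prod_{i<N}i!$, where
$$
P(h)=\operatorname{Pf}\big[\partial_x^i\partial_y^jU(h,h);\,V^{(i)}(h)\big]_{i,j=0,\dots,N-1}. \tag{10}
$$
In the same way $\mathcal N(T;x)/\Delta(x)$ tends to a positive multiple of $\int_W\Delta(y)e^{-|y|^2/2T}dy$, independent of $h$. Both limits persist if $(t,T)$ is replaced by $(t-\epsilon,T-\epsilon)$ with $\epsilon\to0$ at the same time.

By (1), on the event $X_N(\epsilon)<h$, the ratio of (8) to $\mathcal N$ with these shifted times is the conditional expectation of $e^{-\alpha L}1\{\max_{[\epsilon,t]}X_N<h\}$ given $X(\epsilon)$. It lies in $[0,1]$, and $X(\epsilon)\to0$. Bounded convergence therefore gives $\mathbb E[e^{-\alpha L};M(t)<h]\propto P(h)$.

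Next we reduce $P(h)$ to $D(h)$. The key fact is that $U$ solves a wave equation with a source of rank two. Suppose first that $t<T$, so that $\psi$ is smooth and odd. Off the axes $g_{xx}=g_{yy}$. The function $g$ jumps by $2\psi(y)$ across $x=0$ and by $-2\psi(x)$ across $y=0$, and its normal derivatives do not jump. Hence, as distributions,
$$
g_{xx}-g_{yy}=2\delta'(x)\psi(y)+2\psi(x)\delta'(y).
$$
The case $t=T$ follows by letting $\psi_s\to\psi_0$ boundedly. Since $g$ is antisymmetric and is odd in each variable, convolution with $p\otimes p$ gives
$$
U_{xx}-U_{yy}=2\big[p'(x)\Psi(y)+\Psi(x)p'(y)\big],\qquad U(x,\pm x)=0. \tag{11}
$$

In the coordinates $(x\pm y)/2$, the left side of the equation is the mixed second derivative, and $U$ vanishes on both axes. Thus (11) has a unique smooth solution, the integral of the source over a rectangle. For an arbitrary smooth even $p$ and smooth odd $\Psi$, we may therefore define $U$ by (11), $V$ by (9), $P$ by (10) and $D$ by (5). We claim that in this generality
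$$
P(h)=\pm2^mD(h). \tag{12}
$$
Here and in (13)–(15), the sign depends only on $N$.

Both sides of (12) are continuous in $(p,\Psi)$ under locally uniform convergence of all derivatives. Put $s_k(x)=\sinh kx$. It suffices to treat
$$
p=\sum_kc_k\,k^{-2}s_k',\qquad \Psi=\sum_ld_l\,s_l,
$$
where $k$ and $l$ run over disjoint finite sets of positive numbers. Indeed, divided differences of $\cosh kx$ and $l^{-1}\sinh lx$ in $k^2$ and $l^2$ converge to nonzero multiples of the even and odd monomials as the frequencies tend to $0$, and polynomials are dense. For such sums,
$$
U(x,y)=2\sum_{k,l}c_kd_l\,\frac{s_k(x)s_l(y)-s_l(x)s_k(y)}{k^2-l^2},\qquad V=2\sum_k\frac{c_k}{k^2}\,s_k .
$$

We expand (10) by the discrete form of (7), which is the minor summation formula [13]. The kernel $U$ pairs a $k$ only with an $l$, and $V$ contains only the $k$. A nonzero term therefore uses a set $K$ of $m$ frequencies $k$ and a set $\Lambda$ of $n$ frequencies $l$:
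$$
P(h)=\pm2^m\sum_{K,\Lambda}c_Kd_\Lambda\,\det\Big[\frac1{k^2-l^2}\ \Big|\ \frac1{k^2}\Big]\ \operatorname{Wr}(s_K,s_\Lambda)(h). \tag{13}
$$
Here $c_K=\prod_{k\in K}c_k$, $d_\Lambda=\prod_{l\in\Lambda}d_l$, and $\operatorname{Wr}$ is the Wronskian of the $N$ functions. The rows are indexed by $K$ and the columns by $\Lambda$, each in increasing order. The column after the bar is present only for odd $N$. By Cauchy's formula the determinant in (13) equals $\pm\omega\,\Delta(K^2)\Delta(\Lambda^2)/\Pi$, where $K^2$ and $\Lambda^2$ are the lists of squares and
$$
\Pi=\prod_{k\in K,\,l\in\Lambda}(k^2-l^2),\qquad
\omega=\begin{cases}1,&N\text{ even},\\ \prod_{l\in\Lambda}l^2\big/\prod_{k\in K}k^2,&N\text{ odd}.\end{cases}
$$

On the other hand, the Cauchy–Binet formula gives
$$
D(h)=\pm\sum_{K,\Lambda}c_Kd_\Lambda\,\omega\,\Delta(K^2)\Delta(\Lambda^2)\,\det\Big[\int_0^hs_ks_l\ \Big|\ s_k(h)\Big]. \tag{14}
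$$
For even $N$ this is immediate. For odd $N$ one first obtains the factor $\prod_Kk^{-2}$ and the entries
$$
\int_0^hs_k's_l'=s_k(h)s_l'(h)-l^2\int_0^hs_ks_l .
$$
Subtracting multiples of the last column removes the boundary terms and yields (14). It remains to prove
$$
\operatorname{Wr}(s_K,s_\Lambda)(h)=\pm\,\Pi\,\det\Big[\int_0^hs_ks_l\ \Big|\ s_k(h)\Big]. \tag{15}
$$

Identities of this type go back at least to Okada's extension of Cauchy's determinant [15]; we give a direct argument. Index the rows of the Wronskian by $\kappa\in K\cup\Lambda$, and evaluate all functions at $h$. The columns are $q(\kappa^2)s_\kappa$ for $q(z)=1,\dots,z^{m-1}$, and $q(\kappa^2)s_\kappa'$ for $q(z)=1,\dots,z^{n-1}$. Let $Q(z)=\prod_{l\in\Lambda}(z-l^2)$ and $Q_l(z)=Q(z)/(z-l^2)$. In both groups of columns replace $1,\dots,z^{n-1}$ by the $Q_l$, and for odd $N$ replace $z^n$ by $Q$. This multiplies the determinant by $\Delta(\Lambda^2)^2=\pm\prod_lQ_l(l^2)$.

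Row $l$ now vanishes outside the two columns belonging to $Q_l$, where it equals $Q_l(l^2)\,(s_l,s_l')$. In these two columns row $k$ equals $Q(k^2)\,(s_k,s_k')/(k^2-l^2)$, and its entry in the extra column is $Q(k^2)s_k$. Expanding along the rows $l$ and cancelling $\prod_lQ_l(l^2)$, we find
$$
\operatorname{Wr}(s_K,s_\Lambda)=\pm\prod_{k\in K}Q(k^2)\ \det\Big[\frac{s_k's_l-s_ks_l'}{k^2-l^2}\ \Big|\ s_k\Big].
$$
The product is $\Pi$ and the fraction is $\int_0^hs_ks_l$. This proves (15), hence (12) and the first half of (6).

We turn to the second half of (6). Put $\gamma=1/[2(2T-t)]$, so that $1/(2\sigma^2)=1/(2t)+\gamma$. Let $\nu=1$ for even $N$ and $\nu=0$ for odd $N$, so that $N-1=2m-2+\nu$. By Andréief's identity,
$$
D(h)=\frac1{m!}\int_{[0,h]^m}\det[A_i(\lambda_j)]\,\det[B_i(\lambda_j)]\,d\lambda .
$$
Row operations give $\det[A_i(\lambda_j)]\propto\Delta(\lambda^2)\prod_j\lambda_j^\nu e^{-\lambda_j^2/2t}$. For even $N$ we have $\Psi''=\alpha^2\Psi+2p_{2T-t}'$, and for odd $N$ we have $\Psi'=2p_{2T-t}$. In both cases the rows $B_1,\dots,B_{m-1}$ can be replaced by $\lambda^{\nu+2i}e^{-\gamma\lambda^2}$, $0\le i\le m-2$, at the cost of a factor independent of $\alpha$. Therefore
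$$
\det[B_i(\lambda_j)]\propto H[\lambda_1^2,\dots,\lambda_m^2]\ \Delta(\lambda^2)\prod_j\lambda_j^\nu e^{-\gamma\lambda_j^2},
$$
where $H[\cdots]$ is the divided difference of the function defined by $H(\lambda^2)=\lambda^{-\nu}e^{\gamma\lambda^2}B_0(\lambda)$.

For both parities,
$$
B_0(\lambda)=\int_0^\infty e^{-\alpha\rho}\big[p_{2T-t}(\lambda-\rho)+(-1)^\nu p_{2T-t}(\lambda+\rho)\big]d\rho ,
$$
and consequently
$$
H(z)\propto\int_0^\infty e^{-\alpha\rho-\gamma\rho^2}\sum_{i\ge0}\frac{(2\gamma\rho)^{2i+\nu}z^i}{(2i+\nu)!}\,d\rho .
$$
The divided difference of $z^{m-1+r}$ at $m$ points is the complete homogeneous symmetric polynomial $S_r$, and that of a lower power is zero. With the notation $(x)_r=x(x+1)\cdots(x+r-1)$ and $J(\lambda)=\Delta(\lambda^2)^2\prod_j\lambda_j^{2\nu}$, we obtain
$$
D(h)\propto\int_{[0,h]^m}\!d\lambda\,J(\lambda)\,e^{-\sum_j\lambda_j^2/2\sigma^2}\int_0^\infty\! d\rho\,\rho^{N-1}e^{-\alpha\rho-\gamma\rho^2}\sum_{r\ge0}\frac{(2\gamma\rho)^{2r}S_r(\lambda^2)}{(N)_{2r}} . \tag{16}
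$$

Now let $\pm i\lambda_1,\dots,\pm i\lambda_m$, with $\lambda_j>0$, be the nonzero eigenvalues of $Y(t)$, so that $\|Y(t)\|=\max_j\lambda_j$. Write $b=b(t)$ and $z=b(2T)$. The joint density of $Y(t)$ and $z$ is proportional to
$$
\exp\Big(-\sum_{1\le j<k}\frac{Y_{jk}^2}{2\sigma^2}-\frac{|b|^2}{2t}-\gamma|z-b|^2\Big)
=\exp\Big(-\sum_j\frac{\lambda_j^2}{2\sigma^2}-\gamma|z|^2+2\gamma\,b\cdot z\Big). \tag{17}
$$
Polar coordinates for $z$, with $\rho=|z|$, give the factor $\rho^{N-1}$. The average of $e^{2\gamma b\cdot z}$ over the direction of $z$ is
$$
\sum_{r\ge0}\frac{(\gamma\rho)^{2r}|b|^{2r}}{r!\,(N/2)_r}.
$$

The flat measure on antisymmetric matrices decomposes into $J(\lambda)\,d\lambda$ and the Haar measure of the orthogonal matrix that brings $Y$ to normal form [16]. In these coordinates $|b|^2=(YY^{\mathsf T})_{00}=\sum_j\lambda_j^2w_j$, where the $w_j$ are the squared lengths of $m$ disjoint pairs of coordinates of a uniform unit vector in $\mathbb R^{N+1}$. They have the Dirichlet moments $\mathbb E\prod_jw_j^{r_j}=\prod_jr_j!\,/\,(\frac{N+1}2)_r$, with $r=\sum_jr_j$. The Haar average of $|b|^{2r}$ is thus $r!\,S_r(\lambda^2)/(\frac{N+1}2)_r$. Since
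$$
4^r\Big(\frac N2\Big)_r\Big(\frac{N+1}2\Big)_r=(N)_{2r},
$$
the two averages produce exactly the series in (16). All terms are nonnegative, so the sums and integrals may be interchanged. The right side of (16) is therefore proportional to $\mathbb E[e^{-\alpha|z|};\|Y(t)\|<h]$. This completes the proof of (6), and of (3) and (4).

Let us now draw the consequences, beginning with finite $N$. With $\alpha=0$ we have $\mathbb P(M(t)<h)=D(h)/D(\infty)$, an ordinary determinant of order $\lceil N/2\rceil$. For $N=1$, (3) is the classical fact that the maximum of a Brownian motion is distributed as its absolute value. For $N=2$ it says that
$$
M(t)^2\overset d=t\chi_2^2+\sigma^2\chi_1^2 .
$$
Here and below each $\chi_k$ is an independent chi variable with $k$ degrees of freedom. When $T\to\infty$ at fixed $t$, all entries of $Y(t)$ have variance $t$. The $\lambda_j$ then have density proportional to $J(\lambda)e^{-\sum\lambda_j^2/2t}$, which is the law of the systems with a wall in [7].

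At the other end, $t=T$, the identity can be stated in terms of the walkers alone. The largest singular value of an antisymmetric matrix is double, so by interlacing the norm of $Y(T)$ is unchanged when its first row is deleted. What remains is a Gaussian column of variance $T$ next to an antisymmetric block with entries of variance $T/2$. Bornemann and La Croix [17, Corollary 4.1] proved that the singular values of this bordered matrix are distributed as the absolute values of the GOE eigenvalues with density proportional to $|\Delta(x)|e^{-|x|^2/2T}$. On $W$ this is the density of $X(T)$ [2]. Hence, *for every $N$,*
$$
\max_{0\le s\le T}\ \max_j X_j(s)\ \overset d=\ \max_j|X_j(T)| . \tag{18}
$$
The classical identity for one Brownian motion thus holds for any number of vicious walkers started at the origin.

We next let $N\to\infty$. The joint identity (4) allows us to include an interaction at the final time. For even $N$ and any real $\alpha$, let $\mathbb P_\alpha$ be the law of $X$ weighted by $e^{-\alpha L}$ and normalized. This is the Brownian form of the boundary weight of [11]. For odd $N$ we consider only the original law $\mathbb P_0$. In the time scale of [3], put
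$$
t=\Big(1-\frac{\tau_N}{N^{1/3}}\Big)T\in(0,T],\qquad \alpha=a_NN^{1/6}\sqrt{2/T}. \tag{19}
$$

*Suppose that $\tau_N\to\tau\in[0,\infty]$ and $a_N\to a\in(-\infty,\infty]$ along a sequence $N\to\infty$, with $a_N=0$ whenever $N$ is odd. Then for every real $x$,*
$$
\mathbb P_\alpha\Big(M(t)\le\sigma\big(2\sqrt N+N^{-1/6}x\big)\Big)\longrightarrow F_{2,\tau+a}(x). \tag{20}
$$

Here $F_{2,w}$ is the rank one law of [10], which has the following description [18; 19, Theorem 1.9 and Corollary 1.10]. Let $F_1$ and $F_2$ be the GOE and GUE Tracy–Widom distributions. Let $u$ solve $u''=2u^3+xu$ with $u\sim\mathrm{Ai}$ at $+\infty$. Then $F_{2,w}(x)=f_1(x,w)F_2(x)$ for finite $w$, where
$$
\frac{\partial}{\partial w}\begin{pmatrix}f_1\\f_2\end{pmatrix}
=\begin{pmatrix}u^2&-wu-u'\\-wu+u'&w^2-x-u^2\end{pmatrix}\begin{pmatrix}f_1\\f_2\end{pmatrix},
\qquad f_1(x,0)=f_2(x,0)=e^{-\int_x^\infty u}.
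$$
The two special cases that concern us are $F_{2,\infty}=F_2$ and $F_{2,0}=F_1^2$.

To prove (20), let $\Theta(y_1,\dots,y_k)$ be the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $y_j\ge0$. It is nondecreasing in each $y_j$ and is unchanged when zeros are appended. By (3) and (4), the law of $M(t)$ under $\mathbb P_\alpha$ is that of $\|Y(t)\|$ under the weight $e^{-\alpha|b(2T)|}$. This weight affects only $b$. Rotate $b(t)$ onto the first axis, and apply the Householder reduction to the independent, orthogonally invariant block of bridges, as in [20]. This gives
$$
M(t)\overset d=\sigma\,\Theta\big(|b(t)|/\sigma,\ \chi_{N-1},\chi_{N-2},\dots,\chi_1\big). \tag{21}
$$

We use Theorem 1.1 of Bloemendal and Virág [19] for square complex Wishart matrices. In their bidiagonal form it says the following. If $R\to\infty$ through even integers, $\ell_R>0$ and $R^{1/3}(1-\ell_R/2)\to w\in(-\infty,\infty]$, then
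$$
R^{1/6}\Big[\Theta\big(\sqrt{\ell_R}\,\chi_R,\ \chi_{R-2},\chi_{R-2},\dots,\chi_2,\chi_2\big)-2\sqrt R\Big] \tag{22}
$$
converges in law to $F_{2,w}$.

Consider the first entry of (21). Under the weight, $\rho=|b(2T)|$ has density proportional to $\rho^{N-1}e^{-\rho^2/4T-\alpha\rho}$. Its mode is $\sqrt{2TN\eta}$, where
$$
\eta=\Big(\sqrt{1-N^{-1}+a_N^2N^{-2/3}}-a_NN^{-1/3}\Big)^2 .
$$
The second derivative of the logarithm of this density is at most $-1/(2T)$. An integration by parts then shows that the mean square distance of $\rho$ from the mode is at most $2T$. The bridge decomposition of $b$ reads $b(t)/\sigma=Z+\sqrt{\xi/(2T)}\;b(2T)$, with $Z$ an independent standard Gaussian vector. Since $\eta$ is bounded,
$$
|b(t)|^2/\sigma^2=\ell N+O_{\mathbb P}(\sqrt N),\qquad \ell=1+\xi\eta .
$$
From (19), $N^{1/3}(1-\xi)\to2\tau$ and $N^{1/3}(1-\eta)\to2a$. Also $0<\xi\le1$, and $\xi\to1$ if $\tau$ is finite. Writing $1-\xi\eta=(1-\xi)+\xi(1-\eta)$, we get $N^{1/3}(1-\ell/2)\to\tau+a$ in all cases.

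For $j\ge2$, the $j$th entry has $N+1-j$ degrees of freedom in (21) and $R-2\lfloor j/2\rfloor$ in (22). The chi variables can therefore be coupled so that these entries of (21) dominate those with $R=2n$ and are dominated by those with $R=2n+2$. Choose $\ell_R=\ell-N^{-2/5}$ in the first case and $\ell_R=\ell+N^{-2/5}$ in the second. The first entries are then in the same order with probability tending to one. Both choices have $w=\tau+a$, and replacing $R$ by $N$ in the centering and scaling of (22) does not affect the limit. The monotonicity of $\Theta$ now proves (20).

Two limiting situations deserve comment. The first is the original process, $\alpha=0$. The first entry of (21) is then exactly $\sqrt{1+\xi}\,\chi_N$. The spike $1+\xi$ grows from $1$ at $t=0$ and reaches the critical value $2$ precisely at $t=T$. The limit law of $M(t)$ is $F_2$ as long as $N^{1/3}(1-t/T)\to\infty$, and it changes to $F_1^2$ inside the window found in [3]. For the running maximum, that window is the critical window of a spiked matrix.

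The second is $\alpha\to\infty$ at fixed even $N$. The walkers then end in coinciding pairs, and the factor $\Delta(x)$ in their final density turns into the fourth power of the Vandermonde determinant of the pairs. The end points thus follow the Gaussian Symplectic Ensemble. On the matrix side $b(2T)\to0$, and the spike disappears. In this limit the law of $M(t)/\sigma$ is the same for all $0<t\le T$, although the positions change their symmetry class.

In summary, the running maximum of $N$ vicious Brownian walkers started at the origin is distributed, at each fixed time, as the norm of an antisymmetric Gaussian matrix with one spiked row and column. At the final time this is the spectral radius of the GOE, and for large $N$ the transition is described by the Baik–Ben Arous–Péché laws. The identity cannot hold between processes, since $M(t)$ is monotone and $\|Y(t)\|$ is not. It remains open to find a transformation of paths that explains (4), and to find the analogue of $L$ for odd $N$.

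---

[1] M. E. Fisher, J. Stat. Phys. **34**, 667 (1984).

[2] M. Katori and H. Tanemura, Phys. Rev. E **66**, 011105 (2002); Stoch. Stoch. Rep. **75**, 369 (2003).

[3] T. Nagao, M. Katori and H. Tanemura, Phys. Lett. A **307**, 29 (2003).

[4] G. Schehr, S. N. Majumdar, A. Comtet and J. Randon-Furling, Phys. Rev. Lett. **101**, 150601 (2008).

[5] G. B. Nguyen and D. Remenik, Ann. Inst. H. Poincaré Probab. Statist. **53**, 2005 (2017).

[6] Y. Yalanda and N. Zalduendo, arXiv:2302.11432; M. Rahman, arXiv:2604.03206.

[7] A. Borodin, P. L. Ferrari, M. Prähofer, T. Sasamoto and J. Warren, Electron. Commun. Probab. **14**, 486 (2009).

[8] M. Izumi and M. Katori, RIMS Kôkyûroku Bessatsu **B27**, 45 (2011), arXiv:1006.5779.

[9] J. Rambeau and G. Schehr, Phys. Rev. E **83**, 061146 (2011).

[10] J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).

[11] J. Baik and E. M. Rains, Duke Math. J. **109**, 1 (2001); **109**, 205 (2001).

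[12] G. Barraquand and S. Wang, arXiv:2108.08737.

[13] N. G. de Bruijn, J. Indian Math. Soc. **19**, 133 (1955); M. Ishikawa and M. Wakayama, Linear Multilinear Algebra **39**, 285 (1995).

[14] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959).

[15] S. Okada, J. Algebra **205**, 337 (1998).

[16] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004), Chap. 13.

[17] F. Bornemann and M. La Croix, Random Matrices Theory Appl. **4**, 1550009 (2015), arXiv:1502.05946.

[18] J. Baik, Duke Math. J. **133**, 205 (2006).

[19] A. Bloemendal and B. Virág, Probab. Theory Relat. Fields **156**, 795 (2013). Statement numbers refer to arXiv:1011.1877.

[20] I. Dumitriu and P. J. Forrester, J. Math. Phys. **51**, 093302 (2010).
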